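# Convex Losses for Generative Quantile Bayes: There Is No Multivariate Pinball Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all continuous convex losses that can train a vector quantile posterior sampler without bias. For a scalar parameter, every weighted average of pinball losses will do. For a parameter of dimension $d\ge2$, such a loss must be a multiple of the Kantorovich semi-dual, up to terms that see only the posterior mean. No differentiability or functional form is assumed. It follows that no such loss can target a single Monge–Kantorovich credible set. It also follows that a convex loss which inspects the sampler at finitely many points chosen in advance, as the pinball loss does, can be unbiased only by ignoring everything except the mean. Finally, we require convexity only in expectation and allow a random batch size of finite mean. Unbiased learning of the posterior with an $L^p$-dominated loss is then possible exactly when $p<d/(d-1)$.

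## 1 Introduction

This work asks which convex objectives can train a quantile-based posterior sampler. In generative Bayes, pairs $(\theta_i,X_i)$ are simulated from the prior and the likelihood. A map $Q(\cdot,x)$ is then fitted so that $Q(U,x)\sim\pi(\theta\mid X=x)$ for a source variable $U$. When $\theta$ is scalar, Polson and Sokolov (2023) use the pinball loss. This loss is *proper*, meaning that the true posterior minimizes its expectation. It is also *convex* in $Q$, and it needs $Q$ at only *one random point*.

Kim, Zhai and Ročková (2025) take this program to dimension $d$, where $Q=\nabla_u\psi$ for a convex potential $\psi$. They remark that the pinball loss has no evident extension. They turn to the Kantorovich semi-dual, replacing its inner maximization by a maximum over a batch of source points as in Sun, Jiang and Yu (2022). Other methods solve the inner problem numerically, amortize it, or smooth it (Taghvaei and Jalali, 2019; Makkuva et al., 2020; Amos, 2023; Kondratyev et al., 2025). Is the semi-dual one choice among many, with a true multivariate pinball loss still to be found? We show that the choice is forced, and that no such pinball loss exists.

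Characterizations of proper losses are classical for means (Savage, 1971) and scalar quantiles (see Gneiting, 2011), and Fissler and Ziegel (2016) treat vector-valued functionals. Convexity is known to be a further restriction. For example, no convex loss elicits a quantile jointly with its expected shortfall (Fissler, 2017), and Finocchiaro, Frongillo and Waggoner (2021) give general dimension bounds. These results concern finitely many reported numbers, whereas our report is the whole distribution. The closest uniqueness result that we know in optimal transport is due to Ekeland, Galichon and Henry (2012). They characterize maximal correlation, the optimal value of the semi-dual, through an additivity axiom that amounts to linearity in $\psi$. We assume only convexity of the loss, which in dimension one does not give uniqueness.

We make three contributions.

1. We classify all continuous, convex, proper losses for vector quantiles in every dimension $d\ge2$. On $\mathbb R^d$, modulo functions of $\theta$ alone, they form a cone of dimension $1+d(d+1)/2$.
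2. We deduce that a multivariate credible set, unlike a credible interval, cannot be learned on its own by such a loss.
3. We prove that no convex modification of the batch objective of Kim et al. (2025) learns the posterior without bias, at any batch size. For losses convex only in expectation, we find the exact moment threshold.

Section 2 sets up the problem and Section 3 describes batch losses. The results are stated in Section 4 and applied to familiar objectives in Section 5. Section 6 concludes, and the Appendix contains the proofs.

## 2 Losses for Multivariate Quantile Learning

### 2.1 Vector Quantiles and the Kantorovich Loss

Let $\Theta\subset\mathbb R^d$ be nonempty, open and convex. Let $U\sim F_U$ take values in a set $\mathcal U$ with interior $\mathcal U_0$.

**Condition 1.** The set $\mathcal U$ is a compact convex body with $\mathcal U=-\mathcal U$. The law $F_U$ has an even density $\rho$ that is positive and $C^1$ on $\mathcal U_0\setminus\{0\}$.

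This covers the spherical uniform source of Kim et al. (2025) and the uniform law on a centered ball or cube.

For compact convex $C\subset\Theta$, let $\Psi_C$ be the set of continuous convex functions on $\mathcal U$ whose gradient lies in $C$ almost everywhere. Put $\Psi=\bigcup_C\Psi_C$. For $\psi\in\Psi$, write
$$P_\psi=\nabla\psi\#F_U,\qquad m(\psi)=\mathbb E\nabla\psi(U),\qquad \psi^*(\theta)=\max_{u\in\mathcal U}[u^\top\theta-\psi(u)].$$
By Brenier (1991), every law with compact support in $\Theta$ equals $P_\psi$ for a $\psi\in\Psi$ that is unique up to a constant. The map $\nabla\psi$ is its vector quantile (Carlier et al., 2016). For the spherical source, $\partial\psi(\tau\mathcal U)$ is its Monge–Kantorovich region of level $\tau$ (Chernozhukov et al., 2017), which Kim et al. use as a credible set.

The *Kantorovich loss*, or semi-dual, is
$$K(\psi,\theta)=\mathbb E\psi(U)+\psi^*(\theta).$$

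### 2.2 Convex Proper Losses

A *loss* is a function $S:\Psi\times\Theta\to\mathbb R$ that is unchanged when a constant is added to $\psi$. We write $S_\psi=S(\psi,\cdot)$ and $\langle f,P\rangle=\int f\,dP$.

**Condition 2.** The loss $S$ is

1. *continuous* on each $\Psi_C\times C$, with the supremum norm on $\Psi_C$;
2. *convex* in $\psi$ for each $\theta$;
3. *proper*: $\langle S_\psi,P_\psi\rangle\le\langle S_{\psi'},P_\psi\rangle$ for all $\psi,\psi'\in\Psi$.

The loss is *strictly proper* if equality in (3) forces $P_{\psi'}=P_\psi$. Propriety is what we mean by training without bias. It says that, for every simulator with a compactly supported prior, the true posterior potentials minimize $\mathbb E\,S(\psi(\cdot,X),\theta)$. By continuity and mollification, it suffices to check (3) for smooth, strongly convex potentials.

Convexity in $\psi$ is the same as convexity in the quantile map. In the model $\psi(u,x)=\varphi(u)+b(u)^\top f(x)$ of Kim et al., it makes the risk convex in $(\varphi,b)$ given the summary statistic $f$, and in $f$ given $(\varphi,b)$.

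The loss $K$ satisfies Condition 2 and is strictly proper. Indeed, the Fenchel–Young inequality gives
$$\langle K_{\psi'},P_\psi\rangle\ge r(\psi):=\mathbb E[U^\top\nabla\psi(U)],\tag{2.1}$$
with equality exactly when $\nabla\psi'=\nabla\psi$ almost everywhere.

## 3 Batch Losses for Generative Bayesian Computation

Evaluating $K$ requires an optimization that adapts to $\psi$. The following definition describes objectives that avoid it.

A *batch loss* consists, for each $\theta$, of a random finite set $\mathbf U=\{U_1,\dots,U_N\}\subset\mathcal U$ and integrable random variables $L(\psi,\theta)$, $\psi\in\Psi$, such that
$$L(\psi,\theta)=L(\psi',\theta)\quad\text{whenever $\psi=\psi'$ in a neighborhood of }\mathbf U.$$
Thus $L$ may use values and derivatives of $\psi$ at the batch points. The batch may have any law, may depend on $\theta$, and may have random size. It may not depend on $\psi$.

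We call $L$ *pathwise convex* if, for each $\theta$, it is almost surely convex on the smooth members of $\Psi$. We call it *$L^p$-dominated* if for each $C$ there is a random variable $M\in L^p$ with $|L(\psi,\theta)|\le M$ for all $\theta\in C$ and all $\psi\in\Psi_C$ with $\psi(0)=0$.

Randomized telescoping (McLeish, 2011; Rhee and Glynn, 2015) gives a batch loss with expectation $K$. Take $2^{-j}$-nets $\mathcal G_j\subset\mathcal U$ with $O(2^{jd})$ points, and set $V_j=\max_{u\in\mathcal G_j}[u^\top\theta-\psi(u)]$. Draw $J\ge1$ with $\mathbb P(J=j)=q_j\propto j^{-2}2^{-jd}$, and return
$$L(\psi,\theta)=\psi(U)+V_0+\frac{V_J-V_{J-1}}{q_J}.\tag{3.1}$$
This construction gives up pathwise convexity and has heavy tails. We show next that both defects are unavoidable.

## 4 Theoretical Studies

Throughout, $d\ge2$ and Condition 1 holds. A potential is *polyhedral* if it is a maximum of finitely many affine functions. The function $K(\psi,\cdot)$ is affine on each subdifferential $\partial\psi(u)$. The key lemma shows that convexity and propriety force every loss to behave in this way.

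**Lemma 1.** *Under Condition 2, there is a continuous $a:\Theta\to\mathbb R$ with the following property. If $\psi\in\Psi$ is polyhedral, $u\in\mathcal U_0\setminus\{0\}$, and $\partial\psi(u)$ has nonempty interior, then $S_\psi-a$ is affine on $\partial\psi(u)$.*

For the main theorem, write $D_G(\theta,m)=G(\theta)-G(m)-\nabla G(m)^\top(\theta-m)$ for the Bregman divergence of $G$.

**Theorem 2.** *A loss $S$ satisfies Condition 2 if and only if*
$$S(\psi,\theta)=c\,K(\psi,\theta)+D_G(\theta,m(\psi))+a(\theta),\tag{4.1}$$
*where $c\ge0$, $a$ is continuous, $G\in C^1(\Theta)$ is convex, and $D_G$ is convex in its second argument. It is strictly proper if and only if $c>0$. When $\Theta=\mathbb R^d$, the middle term is $(\theta-m(\psi))^\top A(\theta-m(\psi))$ for a positive semidefinite matrix $A$.*

In particular, quantile levels cannot be reweighted, for instance to emphasize the tails. A credible interval can be learned from two pinball losses without modeling the rest of the posterior. This too fails in higher dimension.

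**Corollary 3.** *Let $\tau\in(0,1)$. If $S$ satisfies Condition 2 and depends on $\psi$ only through its restriction to $\tau\mathcal U$, then $S$ does not depend on $\psi$. In particular, this conclusion holds if $S$ depends on $\psi$ only through finitely many credible sets of levels below one.*

Our last result concerns batch losses.

**Theorem 4.**

1. *Let $L$ be a pathwise convex batch loss whose expectation satisfies Condition 2. Then $\mathbb EL(\psi,\theta)$ depends on $\psi$ only through the mean $m(\psi)$.*
2. *Let $1\le p<\infty$. There is an $L^p$-dominated batch loss with $\mathbb EN<\infty$, whose expectation is continuous, convex and strictly proper, if and only if $p<d/(d-1)$. The loss (3.1) works for all such $p$.*

The first assertion needs no moment bound on the batch size. In the second, $d/(d-1)\le2$, so square-integrable domination is impossible in every dimension $d\ge2$.

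## 5 Examples

### 5.1 The Scalar Case

Let $d=1$, let $F_U$ be uniform on $[-1,1]$, and let $\Lambda_\tau(q,\theta)=(\tau-\mathbf 1\{\theta<q\})(\theta-q)$. For every positive continuous weight $w$ on $[0,1]$, the loss
$$\int_0^1w(\tau)\,\Lambda_\tau(\psi'(2\tau-1),\theta)\,d\tau$$
is continuous, convex and strictly proper (Gneiting and Ranjan, 2011). It is the expectation of a bounded, pathwise convex batch loss with $N=1$, and $w\equiv2$ gives $K$. Theorems 2 and 4 therefore both need $d\ge2$.

### 5.2 The Batch Maximum

When $\mathbb Ef(X)=0$, the objective of Kim et al. (2025) has expectation $N\,\mathbb EK_N(\psi(\cdot,X),\theta)$, where
$$K_N(\psi,\theta)=\mathbb E\psi(U)+\mathbb E\max_{j\le N}[U_j^\top\theta-\psi(U_j)].$$
This is continuous and comes from a pathwise convex batch loss. The potentials $y^\top u$ and $y^\top u+\eta\|u\|^2$ have the same mean. For $N\ge2$ and $\theta=y$, the first has loss zero and the second has positive loss. Hence $K_N$ is not proper.

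This does not conflict with the theory of Kim et al., in which $N\to\infty$. The point of Theorem 4 is that the bias at finite $N$ cannot be repaired. Soft maxima, importance weights, stratified batches and gradient penalties all fail to give a strictly proper loss, as long as the objective stays pathwise convex with a continuous expectation.

### 5.3 Kernel Scores

With $Q=\nabla\psi$, the energy score is the expectation of $\|Q(U_1)-\theta\|-\frac12\|Q(U_1)-Q(U_2)\|$. It is continuous and strictly proper (Gneiting and Raftery, 2007), so convexity cannot be dropped from our theorems. Conversely, every kernel score with a continuous kernel comes from a bounded batch loss with $N=2$. By Theorem 4, no strictly proper score of this kind is convex in the vector quantile when $d\ge2$.

## 6 Concluding Remarks

The pinball loss is strictly proper, convex, and computable from a prescribed batch. In dimension two or more, any two of these properties can be had, but not all three. The semi-dual gives up the batch, the energy score gives up convexity, and the batch maximum gives up propriety. Up to terms involving only the mean, the semi-dual is the only way to keep the first two.

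We have considered continuous losses, a bounded source, and one draw of $\theta$ per simulated data set. We have not classified the scalar case. Objectives with an auxiliary network, and objectives convex in the rank map instead of the quantile map, are also outside our results.

# Appendix

## A Proof of Theorems

Section A.1 collects standard facts, and Section A.2 contains the main perturbation argument. Sections A.3–A.6 prove the four results in order.

### A.1 Useful Facts

Members of $\Psi_C$ are uniformly Lipschitz, and their subdifferentials at interior points lie in $C$. Uniform convergence of convex functions implies almost everywhere convergence of their gradients. Hence $\Psi_C$ is compact modulo constants, $\psi\mapsto P_\psi$ is weakly continuous on it, and $S$ is bounded and uniformly continuous on $\Psi_C\times C$.

Put $H(\psi)=\langle S_\psi,P_\psi\rangle$. Propriety gives
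$$\langle S_{\psi'},P_{\psi'}-P_\psi\rangle\le H(\psi')-H(\psi)\le\langle S_\psi,P_{\psi'}-P_\psi\rangle.\tag{A.1}$$
We write $h_T(w)=\max_{\theta\in T}\theta^\top w$ for the support function of $T$. All simplices and polytopes are $d$-dimensional.

### A.2 A Perturbation Lemma

**Lemma 5.** *Assume Condition 2. Let $T\subset C$ be a simplex, let $(\psi_t)_{t\in[0,1]}$ be a continuous path in $\Psi_C$, and let $t\mapsto u_t$ be an affine, possibly constant, path in $\mathcal U_0\setminus\{0\}$. Suppose that*

1. *for some $R>0$ and all $t$, $\psi_t(u)=h_T(u-u_t)$ when $\|u-u_t\|\le R$;*
2. *$P_{\psi_t}=\sum_{\vartheta\in Z}p_\vartheta(t)\delta_\vartheta$, where $Z$ is finite and each $p_\vartheta$ is positive, continuous and of bounded variation.*

*Then $f=S_{\psi_1}-S_{\psi_0}$ is affine on $T$.*

*Proof.* Fix $y\in\operatorname{int}T$ and put $k(w)=\max\{0,1+y^\top w-h_T(w)\}$, which has compact support. For each vertex $v$ of $T$, let $\alpha_v>0$ be the volume of $W_v=\{k>0,\ \nabla h_T=v\}$. Since $\int\nabla k=0$,
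$$\sum_v\alpha_v(v-y)=0.\tag{A.2}$$

For small $\epsilon>0$ and $s\in[0,1]$, define
$$\epsilon_t=\epsilon\,\rho(u_t)^{-1/d},\qquad \psi_t^s(u)=\psi_t(u)+s\,\epsilon_t\,k\big((u-u_t)/\epsilon_t\big).$$
On the ball in (1), with $w=u-u_t$, this equals $(1-s)h_T(w)+s\max\{h_T(w),\epsilon_t+y^\top w\}$. Outside a smaller ball it equals $\psi_t$. So it is locally convex, and hence belongs to $\Psi_C$.

On $u_t+\epsilon_tW_v$ the gradient has moved from $v$ to $v_s=(1-s)v+sy$. Therefore
$$P_{\psi_t^s}=P_{\psi_t}+\epsilon^d\sum_v\alpha_v^\epsilon(t)(\delta_{v_s}-\delta_v),\qquad \alpha_v^\epsilon(t)=\int_{W_v}\frac{\rho(u_t+\epsilon_tw)}{\rho(u_t)}\,dw.\tag{A.3}$$
Since $\rho$ is positive and $C^1$ near the path, $\alpha_v^\epsilon$ converges to the constant $\alpha_v$ in $C^1[0,1]$ as $\epsilon\to0$. Also $S_{\psi_t^s}\to S_{\psi_t}$ uniformly on $C$, uniformly in $t$.

Fix $s\in(0,1)$. For a function $\Phi$ of the potential, write
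$$\Delta_t\Phi=(1-s)\Phi(\psi_t^0)+s\Phi(\psi_t^1)-\Phi(\psi_t^s).$$

*Step 1: the Jensen gap is small at every atom.* Convexity gives $J_t(\theta):=\Delta_tS(\cdot,\theta)\ge0$. Using propriety first at $\psi_t$ and then at $\psi_t^1$,
$$\langle J_t,P_{\psi_t}\rangle\le s\langle S_{\psi_t^1}-S_{\psi_t},P_{\psi_t}\rangle\le s\langle S_{\psi_t^1}-S_{\psi_t},P_{\psi_t}-P_{\psi_t^1}\rangle=o(\epsilon^d).$$
The weights $p_\vartheta$ are bounded away from zero. Hence $J_t(\vartheta)=o(\epsilon^d)$ for each $\vartheta\in Z$, uniformly in $t$.

*Step 2: integration along the path.* Let $\sigma\in\{0,s,1\}$, and sum (A.1) along $t\mapsto\psi_t^\sigma$ over a partition of $[0,1]$. As the mesh tends to zero, both bounds converge to the same Riemann–Stieltjes integral. The total variation of $\alpha_v^\epsilon$ tends to zero with $\epsilon$, so (A.3) gives
$$H(\psi_1^\sigma)-H(\psi_0^\sigma)=\sum_{\vartheta\in Z}\int_0^1S(\psi_t^\sigma,\vartheta)\,dp_\vartheta(t)+o(\epsilon^d).$$
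Combining the three values of $\sigma$ and using Step 1,
$$\Delta_1H-\Delta_0H=\sum_{\vartheta\in Z}\int_0^1J_t(\vartheta)\,dp_\vartheta(t)+o(\epsilon^d)=o(\epsilon^d).$$
On the other hand, (A.1) and (A.3) at fixed $t$ give
$$H(\psi_t^\sigma)-H(\psi_t)=\epsilon^d\sum_v\alpha_v[S(\psi_t,v_\sigma)-S(\psi_t,v)]+o(\epsilon^d).$$
Substitute this into the previous display, divide by $\epsilon^d$, and let $\epsilon\to0$. We obtain
$$\sum_v\alpha_v\big[(1-s)f(v)+sf(y)-f((1-s)v+sy)\big]=0.\tag{A.4}$$
This holds for all $y\in\operatorname{int}T$ and $s\in(0,1)$, with weights that depend on $y$ but not on $s$.

*Step 3: continuous solutions of (A.4) are affine.* Subtract an affine function so that $f$ vanishes at the vertices. With $\lambda_v=\alpha_v/\sum_{v'}\alpha_{v'}$ and $\eta=1-s$, equation (A.4) becomes
$$\sum_v\lambda_vf(y+\eta(v-y))=(1-\eta)f(y).$$
Suppose $f(y_0)>0$ at an interior point. For large $M$, a minimizer $y$ of $f+M\|\cdot-y_0\|^2$ over $T$ is interior and has $f(y)>0$. By minimality and (A.2), the left side at this $y$ is at least $f(y)-M\eta^2\operatorname{diam}(T)^2$. This is a contradiction for small $\eta$. The same argument applies to $-f$, so $f=0$ on $T$. ∎

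### A.3 Proof of Lemma 1

Let $\psi$ be polyhedral, let $u\in\mathcal U_0\setminus\{0\}$, and let $T\subset\partial\psi(u)$ be a simplex. Normalize $\psi(u)=0$, so that $\psi\ge\kappa:=h_T(\cdot-u)$.

We first deform $\psi$ into $\kappa$. For $t\ge0$ put $\psi_t=\max\{\kappa,\psi-t\}$. Then $\psi_0=\psi$, and $\psi_t=\kappa$ for large $t$. For $t\ge t_0>0$, all $\psi_t$ equal $\kappa$ on a common neighborhood of $u$. The laws $P_{\psi_t}$ live on a fixed finite set, with weights
$$p_\vartheta(t)=F_U(\nabla\kappa=\vartheta,\ \psi-\kappa\le t)+F_U(\nabla\psi=\vartheta,\ \psi-\kappa>t).$$
These are continuous by weak continuity. Each is a sum of two nonnegative monotone functions. So it has bounded variation, and the support of $P_{\psi_t}$ changes at only finitely many times. Apply Lemma 5 on compact intervals between these times and pass to the endpoints by continuity. This shows that $S_\psi-S_\kappa$ is affine on $T$.

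Next we move the apex. Let $u_t$ run along a segment in $\mathcal U_0\setminus\{0\}$, and consider $h_T(\cdot-u_t)$. The weight of a vertex $v$ is $F_U(u_t+N_v)$, where $N_v$ is the normal cone of $T$ at $v$. It is positive and continuous. It has bounded variation because $\{t:u'-u_t\in N_v\}$ is an interval for each $u'$. So Lemma 5 applies again. Since $d\ge2$, any two points of $\mathcal U_0\setminus\{0\}$ are joined by a polygonal path in that set.

Consequently, for polyhedral $\psi,\psi'$ and $u,u'\in\mathcal U_0\setminus\{0\}$, the function $S_\psi-S_{\psi'}$ is affine on every simplex in $\partial\psi(u)\cap\partial\psi'(u')$. It is therefore affine on this intersection whenever the intersection has nonempty interior.

Finally, take increasing polytopes $\Pi_n\subset\Theta$ whose interiors cover $\Theta$, and fix $u_*\in\mathcal U_0\setminus\{0\}$. Put $a_n=S(h_{\Pi_n}(\cdot-u_*),\cdot)$. Then $a_{n+1}-a_n$ is affine on $\Pi_n$. After subtracting affine functions recursively, $a_{n+1}=a_n$ on $\Pi_n$. The function $a$ equal to $a_n$ on each $\Pi_n$ has the required property. ∎

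### A.4 Proof of Theorem 2

The loss (4.1) is continuous, and it is convex because $m$ is linear. Its middle term has excess risk $D_G(m(\psi),m(\psi'))\ge0$. With (2.1), this proves sufficiency and the assertion about strict propriety.

For necessity, subtract the function in Lemma 1 from $S$, so that $a=0$ there.

**Step 1: each $S_\psi$ is a multiple of $\psi^*$ plus an affine function.** This step adapts a classical idea: generic polyhedral convex functions are rigid when $d\ge2$. It underlies the indecomposability of simplicial polytopes (see Shephard, 1963) and the density of extremal convex functions (Johansen, 1974; Bronshtein, 1978; see also Lahr and Niemeyer, 2024). We prove the local form that we need.

Let $\psi\in\Psi_{C_0}$. Choose polytopes $C_1,C_2\subset\Theta$ with $C_0\subset\operatorname{int}C_1$ and $C_1\subset\operatorname{int}C_2$. Put $D=\operatorname{dist}(C_1,\partial C_2)$. For continuous $g$ on $C_2$, let
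$$g^\flat(u)=\max_{\theta\in C_2}[u^\top\theta-g(\theta)].$$
Then $g^\flat\in\Psi_{C_2}$, the map $g\mapsto g^\flat$ is $1$-Lipschitz in supremum norm, and $(\psi^*)^\flat=\psi$.

For small $\eta>0$, the subgradients of $g^\eta=(1-\eta)\psi^*+\eta^2\|\cdot\|^2$ at points of $C_2$ lie in $\mathcal U_0$. Using supporting hyperplanes, approximate $g^\eta$ on $C_2$, with error less than $\eta^2D^2/8$, by a finite maximum
$$g=\max_i l_i,\qquad l_i(\theta)=u_i^\top\theta-b_i,\qquad u_i\in\mathcal U_0\setminus\{0\}.$$
After a small perturbation, any $d+1$ or fewer of the $u_i$ are affinely independent, and so are any $d+2$ of the $(u_i,b_i)$. Let $I(\theta)$ be the set of indices attaining the maximum at $\theta$. The slopes $u_i$, $i\in I(\theta)$, are then affinely independent. Hence every nonempty subset of $I(\theta)$ equals $I(\theta')$ for points $\theta'$ arbitrarily close to $\theta$.

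Let $\Gamma_i=\{\theta\in C_2:g(\theta)=l_i(\theta)\}$. A cell $\Gamma_i$ that meets $\operatorname{int}C_2$ has nonempty interior and is contained in $\partial g^\flat(u_i)$. Since $g^\flat$ is polyhedral, Lemma 1 shows that $S_{g^\flat}$ equals an affine function $f_i$ on such a cell.

Let $\Sigma=\{\theta\in\operatorname{int}C_2:|I(\theta)|\ge2\}$. For $\theta\in\Sigma$ and distinct $i,j\in I(\theta)$, the two cells share a relatively open piece of the hyperplane $\{l_i=l_j\}$. Thus $f_i-f_j=c_{ij}(l_i-l_j)$ for a number $c_{ij}=c_{ji}$. For three indices in $I(\theta)$,
$$c_{ij}(u_i-u_j)+c_{jk}(u_j-u_k)+c_{ki}(u_k-u_i)=0,$$
and affine independence makes the three numbers equal. So all pairs in $I(\theta)$ share one number $\gamma(\theta)$. Since $I(\theta')\subset I(\theta)$ for $\theta'$ near $\theta$, the function $\gamma$ is locally constant on $\Sigma$.

Every cell meeting $C_1$ lies in $\operatorname{int}C_2$. Otherwise $g$ would be affine on a segment of length at least $D$. On that segment $g^\eta$ has midpoint Jensen gap at least $\eta^2D^2/4$, which contradicts the error bound.

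The boundary of each such cell therefore lies in $\Sigma$, and it is connected because $d\ge2$. These cells cover the connected set $C_1$ and meet only along their boundaries. So the union of their boundaries is connected, and $\gamma$ is constant on it. Hence $f_i-\gamma l_i$ is the same for all these cells. In other words, on $C_1$ the function $S_{g^\flat}$ lies in the span of $g$ and the affine functions.

Now let $\eta\to0$. Then $g\to\psi^*$ and $S_{g^\flat}\to S_\psi$ uniformly on $C_1$. The function $\psi^*$ is not affine on $C_1$. If it were, $\psi$ would be a translate of $h_{C_1}$ plus a constant, with gradient outside $C_0$. Thus $\psi^*,\theta_1,\dots,\theta_d,1$ have an invertible Gram matrix in $L^2(C_1)$, and the coefficients converge. They are unique, so they do not change when $C_1$ is enlarged. We conclude that
$$S(\psi,\theta)=c(\psi)K(\psi,\theta)+\xi(\psi)^\top\theta+\zeta(\psi)\qquad\text{for all }\theta\in\Theta.\tag{A.5}$$
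The same Gram matrix argument shows that $c,\xi,\zeta$ are continuous on each $\Psi_C$.

**Step 2: the coefficients depend on only $d+1$ numbers.** Let $\Psi^+$ be the convex set of strongly convex members of $\Psi$. It is stable under small polynomial perturbations. Consider the linear map $z=(r,m)$, with $r$ as in (2.1).

If $\psi$ is $\alpha$-strongly convex, then $\nabla\psi^*$ is $1/\alpha$-Lipschitz and $\nabla\psi^*(\nabla\psi(u))=u$ almost everywhere. Hence
$$\big|\langle\psi^*,P_{\psi'}-P_\psi\rangle-r(\psi'-\psi)\big|\le\frac1{2\alpha}\mathbb E\|\nabla\psi'(U)-\nabla\psi(U)\|^2.$$
Insert this and (A.5) into both sides of (A.1). Along every segment in $\Psi^+$ we obtain
$$\frac d{dt}H(\psi+th)=c(\psi+th)\,r(h)+\xi(\psi+th)^\top m(h).\tag{A.6}$$
The fibers of $z$ in $\Psi^+$ are convex, so $H=F\circ z$ on $\Psi^+$ for some function $F$.

Let $\mathcal E$ be the span of the polynomials $\|u\|^2$, $\|u\|^4$ and $\|u\|^2b^\top u$, $b\in\mathbb R^d$. We claim that
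$$h\mapsto(z(h),\mathbb Eh(U))\quad\text{maps $\mathcal E$ bijectively onto }\mathbb R^{d+2}.\tag{A.7}$$
On the two even polynomials, $m=0$ by symmetry, and $(r,\mathbb Eh)$ is a positive multiple of $(2,1)$ and $(4,1)$, respectively. On the odd ones, $r=\mathbb Eh=0$ and $m=\mathbb E[\|U\|^2I+2UU^\top]\,b$, where the matrix is positive definite. This proves (A.7).

So the convex set $\mathcal Z=z(\Psi^+)$ is open. By (A.6), $F\in C^1(\mathcal Z)$ and $(c,\xi)=\nabla F\circ z$. By (2.1) and (A.5), $\zeta=H-cr-\xi^\top m$. All three coefficients are thus continuous functions of $z$ on $\Psi^+$.

**Step 3: $c$ is constant.** The obstruction used here parallels the one for expected shortfall (Fissler, 2017). Fix $\psi\in\Psi^+$ and $\theta\in\partial\psi(0)$. Each $h\in\mathcal E$ vanishes at $0$ together with its gradient. For small $h$ we therefore have $\theta\in\partial(\psi+h)(0)$ and
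$$K(\psi+h,\theta)=K(\psi,\theta)+\mathbb Eh(U).$$
By (A.7) and convexity of $S$, the function
$$(z,k)\mapsto c(z)\,k+\xi(z)^\top\theta+\zeta(z)$$
is convex on a neighborhood of $(z(\psi),K(\psi,\theta))$ in $\mathbb R^{d+2}$. Mollify it in $z$. The resulting Hessian is positive semidefinite with zero $(k,k)$ entry, so its $(z,k)$ entries vanish. Letting the mollifier shrink shows that $c$ is locally constant, hence constant on $\mathcal Z$.

The projection of $\mathcal Z$ onto the $m$ coordinates is $\Theta$, as the potentials $y^\top u+\eta\|u\|^2$ show. Its fibers are intervals. So $F(r,m)=cr-G(m)$ with $G\in C^1(\Theta)$, and (A.5) becomes
$$S(\psi,\theta)=cK(\psi,\theta)+D_G(\theta,m(\psi))-G(\theta).$$
Approximating $\psi$ by $\psi+\eta\|u\|^2$ extends this to all of $\Psi$.

**Step 4: constraints on $c$ and $G$.** Compare two distinct laws with the same mean. Propriety of $S$ and strict propriety of $K$ give $c\ge0$.

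Fix $\theta,y\in\Theta$. Take $\psi=y^\top u+\eta\|u\|^2\in\Psi^+$, and let $\bar u\in\mathcal U$ attain $\psi^*(\theta)$. If $h$ is a small polynomial with $\nabla h(\bar u)=0$, then $\bar u$ also attains $(\psi+h)^*(\theta)$, by the first-order condition. So $K(\psi+h,\theta)$ is affine in such $h$. The map $m$ sends these polynomials onto $\mathbb R^d$, because $b^\top m(h)>0$ for $h=(b^\top(u-\bar u))^3$ and $b\ne0$. Hence $D_G(\theta,\cdot)$ is convex near $y$, and so on all of $\Theta$.

Since $D_G(\theta,m)=o(\|m-\theta\|)$ as $m\to\theta$, this convex function of $m$ is nonnegative. Thus $G$ is convex.

If $\Theta=\mathbb R^d$, then for every vector $e$ the function
$$m\mapsto-e^\top\nabla G(m)=\lim_{t\to\infty}t^{-1}[D_G(te,m)-G(te)]$$
is convex. Using both $e$ and $-e$ shows that $\nabla G$ is affine, so $G$ is quadratic. ∎

### A.5 Proof of Corollary 3

Write $S$ as in (4.1), and take $\psi=y^\top u+\eta\|u\|^2\in\Psi^+$. Let $h\ge0$ be smooth, even and zero on $\tau\mathcal U$, with $\mathbb Eh(U)>0$. For small $t>0$, adding $th$ preserves the mean and raises $K(\psi,y)$ by $t\,\mathbb Eh(U)$. Hence $c=0$.

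For $b\ne0$, let $h_b(u)=\chi(b^\top u)$, where $\chi$ is smooth, vanishes up to $\tau h_{\mathcal U}(b)$, and is strictly increasing afterwards. Then $h_b$ vanishes on $\tau\mathcal U$ and $b^\top m(h_b)>0$. So smooth perturbations vanishing on $\tau\mathcal U$ move the mean over a full neighborhood of $y$. Therefore $D_G(\theta,\cdot)$ is locally constant, and equals $D_G(\theta,\theta)=0$.

For the last assertion, choose $\tau<1$ above all the levels involved. ∎

### A.6 Proof of Theorem 4

Since $K(\psi+\theta_0^\top u,\theta+\theta_0)=K(\psi,\theta)$, we may assume $0\in\Theta$. Even potentials have mean zero. If $S=\mathbb EL$ satisfies Condition 2, Theorem 2 therefore gives, for fixed $\theta$,
$$S(\psi,\theta)=cK(\psi,\theta)+\text{const}\qquad\text{for even }\psi.\tag{A.8}$$
Both impossibility statements reduce to showing that $c=0$.

**First assertion.** Choose $\beta>0$ with $3\beta\mathcal U\subset\Theta$, and a closed ball $\bar B(u_*,2R)\subset\mathcal U_0\setminus\{0\}$. Put $\theta=\beta u_*$. Let $\chi$ be smooth, equal to one on $B(0,1)$, and supported in $B(0,2)$. Write $[h]^{e}(u)=h(u)+h(-u)$, and define
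$$\psi_y(u)=\tfrac\beta2\|u\|^2-\beta\Big[\chi\Big(\frac{u-u_*}{R}\Big)(y-u_*)^\top(u-u_*)\Big]^{e}.$$
For $y$ in a small open ball $Y\subset B(u_*,R/2)$ centered at $u_*$, this potential has Hessian at least $\beta I/2$ and gradient in $2\beta\mathcal U$. On $B(u_*,R)$ we have $\nabla\psi_y(u)-\theta=\beta(u-y)$. So $u=y$ attains $\psi_y^*(\theta)$, and
$$K(\psi_y,\theta)=\tfrac\beta2\|y\|^2+\text{an affine function of }y.\tag{A.9}$$

For $x\in Y$ and $0<\epsilon<R/4$, put
$$\psi_y^{x,\epsilon}(u)=\psi_y(u)+\beta\Big[\chi\Big(\frac{u-x}{\epsilon}\Big)(y-x)^\top(u-x)\Big]^{e}.$$
The added term has gradient $O(\|y-x\|)$ and Hessian $O(\|y-x\|/\epsilon)$. So there is $\lambda\in(0,1)$, independent of $x$ and $\epsilon$, such that $\psi_y^{x,\epsilon}\in\Psi$ for $y\in Y\cap B(x,\lambda\epsilon)$.

This family is smooth, even and affine in $y$, and its gradient at $x$ always equals $\theta$. Hence $K$ is affine along it, and by (A.8) so is $S$. The Jensen gaps of $y\mapsto L(\psi_y^{x,\epsilon},\theta)$ are then nonnegative with mean zero. By considering rational points and using continuity of finite convex functions, we see that this map is almost surely affine. This holds simultaneously for all rational $x$ and $\epsilon$.

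Fix such an outcome and a point $y_0\in Y\setminus(\mathbf U\cup-\mathbf U)$. Choose rational $\epsilon<R/4$ with $3\epsilon<\operatorname{dist}(y_0,\mathbf U\cup-\mathbf U)$, and rational $x\in Y$ with $\|x-y_0\|<\lambda\epsilon$. Then $\psi_y$ and $\psi_y^{x,\epsilon}$ agree near the batch. So $y\mapsto L(\psi_y,\theta)$ is affine near $y_0$.

A finite set does not disconnect $Y$ when $d\ge2$. The convex function $y\mapsto L(\psi_y,\theta)$ is therefore affine on all of $Y$. Taking expectations and comparing with (A.8) and (A.9) gives $c=0$.

**Second assertion, necessity.** It suffices to treat $p=d/(d-1)$. Choose $\beta>0$ with $C=\bar B(0,2\beta)\subset\Theta$, and fix $\theta$ with $\|\theta\|=\beta$. The measure
$$\nu=\mathbb E\sum_{j\le N}(\delta_{U_j}+\delta_{-U_j})$$
is finite. By the Lebesgue differentiation theorem for measures, $\nu(\bar B(u_0,\epsilon))=O(\epsilon^d)$ for Lebesgue almost every $u_0$. Choose such a $u_0\in\mathcal U_0\setminus\{0\}$ for which $e=u_0/\|u_0\|$ satisfies $\|\beta e-\theta\|\le\beta/2$.

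For $0\le\epsilon<\|u_0\|$, consider the even potentials
$$\phi_\epsilon(u)=\beta\max\{\|u-u_0\|,\epsilon\}+\beta\max\{\|u+u_0\|,\epsilon\}-2\beta\|u_0\|.$$
They lie in $\Psi_C$ and vanish at $0$. Since $\|u+u_0\|\ge2\|u_0\|+e^\top(u-u_0)$,
$$\phi_\epsilon(u)-\theta^\top(u-u_0)\ge\beta\max\{\|u-u_0\|,\epsilon\}-\tfrac\beta2\|u-u_0\|\ge\tfrac{\beta\epsilon}2.$$
As $\phi_0(u_0)=0$, this gives $\phi_\epsilon^*(\theta)\le\phi_0^*(\theta)-\beta\epsilon/2$. Also $\mathbb E(\phi_\epsilon-\phi_0)(U)=o(\epsilon)$. By (A.8),
$$S(\phi_0,\theta)-S(\phi_\epsilon,\theta)\ge c\beta\epsilon/2-o(\epsilon).$$

The two values of $L$ can differ only on the event $E_\epsilon$ that the batch meets $\bar B(u_0,\epsilon)\cup\bar B(-u_0,\epsilon)$. This event has probability $O(\epsilon^d)$. Hölder's inequality and dominated convergence give
$$S(\phi_0,\theta)-S(\phi_\epsilon,\theta)\le2\big(\mathbb E[M^p\mathbf 1_{E_\epsilon}]\big)^{1/p}\,\mathbb P(E_\epsilon)^{1/d}=o(\epsilon).$$
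Hence $c=0$, and $S$ is not strictly proper.

**Second assertion, sufficiency.** In (3.1), $0\le\psi^*(\theta)-V_j\le2^{-j}\operatorname{diam}C$ on $\Psi_C\times C$. The telescoping series converges absolutely, so $\mathbb EL=K$. The expected batch size is $O(\sum_jq_j2^{jd})=O(\sum_jj^{-2})$, which is finite. When $\psi(0)=0$, $|L|$ is at most a constant depending on $C$ times $1+2^{-J}/q_J$. Finally,
$$\mathbb E\big(2^{-J}/q_J\big)^p=\text{const}\cdot\sum_{j\ge1}j^{2(p-1)}\,2^{\,j[p(d-1)-d]},$$
which is finite when $p<d/(d-1)$. ∎
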